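# The Approximability of DC-Switching on Planar Networks with Bounded Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies line switching in the Linear DC model on planar networks of maximum degree 3 in which every susceptance is 1 and all capacities, generation bounds, demands and costs are integers of size at most $U$. For every fixed $U\ge 12$, the maximum switching flow (MSF) is NP-hard to approximate within $1+cU$, where $c>0$ is an absolute constant. With zero minimum demands, the ratio $5U/2$ is achievable, so the best ratio is $\Theta(U)$ unless P = NP. The hardness holds even when the optimum is proportional to the number $n$ of buses. It also excludes a polynomial-time approximation scheme for optimal transmission switching (OTS).

In contrast, both problems become tractable if violations are counted in total. For fixed $U$ and $\varepsilon$, a polynomial-time algorithm comes within $\varepsilon n$ of the optimum of any feasible instance, with line overloads and unmet minimum demands that sum to at most $\varepsilon n$.

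## 1 Introduction

Opening lines of a power network can increase the load that it serves and reduce its generation cost [5]. We work in the Linear DC model with the two corresponding problems, *maximum switching flow* (MSF) and *optimal transmission switching* (OTS).

Lehmann, Grastien and Van Hentenryck [8] proved that neither problem has a constant-factor approximation on arbitrary graphs. They observed that real networks are almost planar and have small degree, and asked whether this makes switching easy. For planar networks of degree 3 they proved strong NP-hardness, but the relative gap in that reduction tends to zero as the network grows. Their inapproximability proofs use non-planar graphs, minimum demands and parameters that grow with the network. Rescaling does not bring such parameters into a fixed range.

Kocuk et al. [7] later proved NP-hardness on series-parallel graphs. Grastien et al. [6] gave algorithms for special topologies, including a 2-approximation on cacti. For bounded treewidth, the method of Bienstock and Muñoz [3] solves mixed-integer network problems up to a small violation of each constraint. Wallisch et al. [10] prove planar inapproximability for a different problem, the choice of a spanning tree with minimum losses. To our knowledge, no constant gap was known for switching on planar networks with bounded degree and bounded parameters. This is the setting in which separator methods [9, 1] usually give approximation schemes.

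We show that the answer depends on how line limits are enforced.

With exact limits, there is no approximation scheme unless P = NP. Up to a constant factor, the best algorithm for MSF is to operate vertex-disjoint paths. Allowing every line the same small percentage of overload does not help. Separator methods fail because the loss of one line can divide the MSF of an arbitrarily large network by $1+cU$, even after optimal re-switching and redispatch. The main tool is a passive network that splits its inflow almost equally *under every feasible switching*.

If only the sum of the overloads must be small, there is an additive approximation scheme. It rests on a repair lemma: after any small set of lines is opened, Kirchhoff's laws can be restored exactly with little lost load and little total overload.

Table 1 collects the results. A network is *$U$-bounded* if it is planar, has maximum degree 3 and unit susceptances, and all its other data are integers of size at most $U$.

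| problem | networks | line limits | complexity | reference |
|---|---|---|---|---|
| MSF | $U$-bounded, $U\ge12$ | exact | NP-hard within $1+cU$ | Theorem 1 |
| MSF | $U$-bounded, $U\ge12$ | each exceeded by a fixed factor $\gamma<1+cU$ | NP-hard within $\varepsilon n$, some $\varepsilon>0$ | Corollary 1 |
| OTS | $U$-bounded, $U\ge12$ | exact | no PTAS unless P = NP | Corollary 1 |
| MSF | $U$-bounded, no minimum demand | exact | ratio $5U/2$ | Theorem 2 |
| MSF, OTS | planar, bounded degree and parameters, feasible | overload and shortfall total $\varepsilon n$ | error $\varepsilon n$, every $\varepsilon>0$ | Theorem 3 |

*Table 1: Overview of the results.*

The constant $c$ is very small, and the running time in Theorem 3 grows very quickly with $1/\varepsilon$. The hard instances contain long paths of buses of degree 2. We leave open the case $U<12$ and the case of bounded face size.

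## 2 Definitions

This section fixes the model and the conventions used in the proofs.

### 2.1 Linear DC Networks

**Definition 1.** A *network* is a graph on $n$ buses. Each line $e$ has a susceptance $b_e>0$ and a capacity $c_e>0$. Each bus $v$ has a maximum generation $\overline G_v\ge0$, a minimum and a maximum demand $0\le\underline L_v\le\overline L_v$, and a nonnegative cost per unit of generation.

The network is *$U$-bounded* if it is planar with maximum degree at most 3, all susceptances are 1, all capacities lie in $\{1,\dots,U\}$, and all bounds and costs lie in $\{0,\dots,U\}$.

### 2.2 Power Flow Equations

**Definition 2.** A *state* consists of a set of closed lines, angles $\theta_v$, generations $G_v\in[0,\overline G_v]$ and loads $L_v\in[0,\overline L_v]$. A closed line $e=uv$ carries the flow $f_e=b_e(\theta_u-\theta_v)$ from $u$ to $v$, and an open line carries nothing. The net outflow at each bus $v$ must equal its *injection* $p_v=G_v-L_v$.

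The *overload* of the state is $\sum_e(|f_e|-c_e)^+$, and its *shortfall* is $\sum_v(\underline L_v-L_v)^+$. The state is *feasible* if both are zero.

### 2.3 The Switching Problems

**Definition 3.** MSF is the maximum total load of a feasible state. OTS is the minimum total generation cost of a feasible state.

### 2.4 Notational Conventions

Unspecified bounds, including minimum demands, are zero. In our constructions all susceptances are 1.

A *wire* of length $r$ and capacity $a$ is a path of $r$ lines of capacity $a$ whose inner buses have no generator, load or further line. It is *closed* if all its lines are. A closed wire with flow $f$ has angle drop $rf$, and any other wire carries nothing.

A *gadget* is a network without generators or loads that exchanges flow with its surroundings only at designated *terminals*. A state of a gadget must respect all its capacities. We use two facts repeatedly.

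- Negating all angles in a state of a gadget gives another state, the *reversed* state.
- In a gadget with three terminals, the terminals with nonzero flow are connected by closed lines. Otherwise some component would contain exactly one of them, contradicting conservation.

## 3 Relationship between the Switching Problems

The following lemma lets us concentrate on MSF with exact limits. Part (b) adapts the encoding of MSF into OTS from [8].

**Lemma 1.** Consider a network with zero minimum demands.

(a) If a state serves load $M$ and has $|f_e|\le\gamma c_e$ on all lines, where $\gamma\ge1$, then $\mathrm{MSF}\ge M/\gamma$.

(b) Suppose that no bus has both a generator and a load, and let $D=\sum_v\overline L_v$. Give all generators cost 1, fix each demand at $\overline L_v$, and add at each load a generator with bound $\overline L_v$ and cost 2. The new network is feasible with all lines closed, and its OTS equals $2D-\mathrm{MSF}$.

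*Proof.* For (a), divide all angles, generations and loads by $\gamma$. For (b), a load $L_v$ in the old network corresponds to local generation $\overline L_v-L_v$ in the new one. The cost is then $\sum_vL_v+2(D-\sum_vL_v)$. Serving every demand locally needs no flow at all. ∎

## 4 Equalizer and Selector Networks

This section builds two gadgets whose behaviour no switching can change substantially. In Sections 4 and 5 and in the proof of Theorem 1, fix $U\ge12$ and put
$$k=3\lfloor U/12\rfloor,\qquad F=2k .$$
Thus $k\ge3$ and $4k\le U\le8k$.

**Definition 4 (gate).** For $3\le h<T\le4k$, the *gate* $\Gamma(T,h)$ has buses $m_1,\dots,m_h$ and $s_1,\dots,s_h$, joined by the following wires:

- a *rung* $m_js_j$ of length $12k$ and capacity 1, for $j\le h$;
- a *main segment* $m_jm_{j+1}$ of length $12k\,j$ and capacity $T-j$, for $j<h$;
- a *side segment* $s_js_{j+1}$ of length $12k\,(T-j)$ and capacity $j$, for $j<h$.

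Its terminals are the *trunk* $m_1$, the *main exit* $m_h$ and the *side exit* $s_h$. Write $z$ for the flow entering at the trunk and $y$ for the flow leaving at the side exit.

```
 z → m1 ── m2 ── ··· ── mh → z−y
     │     │            │
     s1 ── s2 ── ··· ── sh → y
```

In the *nominal state* every wire is saturated, so $z=T$ and $y=h$. This is a state because all rungs have the same drop and both $j$-th segments have drop $12k\,j(T-j)$. All its angle differences are multiples of $12k$.

**Lemma 2.** In every state of $\Gamma(T,h)$:

(a) if $z\ge0$, then $-2\le y\le\frac hTz+3$;

(b) if $y=h$, then $z=T$.

*Proof.* Let $i<j$ be consecutive closed rungs, with flows $t_i,t_j\in[-1,1]$. Between them the side segments carry a common flow $w$, and the main segments carry $z-w$. If one of these side segments is not closed, then $w=0$. If one of these main segments is not closed, then $w=z$. Otherwise, the two routes from $m_i$ to $s_j$ have the same drop, which gives
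$$wT(j-i)=z\sum_{l=i}^{j-1}l+t_j-t_i. \tag{1}$$

Let $z\ge0$. By (1), each such $w$ either lies in $[-1,\frac hTz+1]$ or equals $z$. The side flow is 0 before the first closed rung and changes by at most 1 at each closed rung. So it can reach the value $z$ only if $z\le\frac hTz+2$. Hence every $w$ lies in $[-1,\frac hTz+2]$, and passing the last closed rung gives (a).

If $y=h$, every rung carries 1, and the $l$-th side segment carries $l$. The first two main segments carry $z-1$ and $z-2$, so one of them, say the $l$-th, is closed. Equation (1) for the rungs $l$ and $l+1$ reads $lT=zl$. ∎

**Definition 5 (equalizer).** A *splitter* consists of gates $A=\Gamma(4k,k)$, $B=\Gamma(3k,2k)$ and $C=\Gamma(2k,k)$, and five wires:

- from the main exit of $A$ to the trunk of $B$, with capacity $3k$;
- from the side exit of $A$ to the main exit of $C$, with capacity $k$;
- from the main exit of $B$ to the side exit of $C$, with capacity $k$;
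- from the side exit of $B$ to a first output bus, with capacity $F$;
- from the trunk of $C$ to a second output bus, with capacity $F$.

Its input is the trunk of $A$.

```
 g → [A] ── g−p ──→ [B] ──→ a
      │ p            │ q
      └────→ [C] ←───┘
              └──→ b
```

To fix the five lengths, put $A$ and $B$ in their nominal states and $C$ in its reversed nominal state. Shift the angles to multiples of $12k$ so that all of $A$ lies above all of $B$, and all of $B$ above all of $C$. Give both outputs a common, still lower multiple of $12k$. The length of each wire is its angle drop divided by its capacity, which is a positive integer. This defines the nominal state of the splitter.

An *equalizer* consists of two splitters whose inputs are joined by a line of capacity $4k$. The outputs of the first splitter are the *inputs* of the equalizer, and those of the second are its *outputs*. A *terminal flow* is the flow entering at an input or leaving at an output.

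In the nominal state of an equalizer, the first splitter is reversed and all four terminal flows equal $F$. The two inputs have a common angle, and so do the two outputs.

A gate is outerplanar and can be mirrored. So an equalizer can be drawn in a disc with its terminals on the boundary in the order input, input, output, output. Its maximum degree is 3, and its terminals have degree 1.

**Lemma 3.** In every state of an equalizer:

(a) any two terminal flows differ by at most 36;

(b) if one terminal flow equals $F$, then all do;

(c) if all terminal flows are positive, then the terminals are connected by closed lines.

*Proof.* Consider one splitter with flows named as in the figure, so that $b=p+q$ and $a=g-b$.

(a) It suffices to show $|b-g/2|\le18$, since the same bound then holds for $a$, and $g$ is common to both splitters. By reversal, assume $g\ge0$. We apply Lemma 2(a), or its reversal, to each gate.

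Gate $A$ gives $-2\le p\le g/4+3$. So $t=g-p$ satisfies $t\ge3g/4-3\ge-3$.

Gate $B$ gives $a\le\frac23\max(t,0)+3\le\frac23t+5$. Hence $q=t-a\ge t/3-5\ge g/4-6$.

Gate $C$ gives $q\le(p+q)/2+3$ if $b\ge0$, and $q\le2$ if $b<0$. In both cases $q\le p+6$.

Thus $p\in[g/4-12,\,g/4+3]$ and $q\in[g/4-6,\,g/4+9]$, which proves the bound.

(b) If $a=2k$, Lemma 2(b) for $B$ gives $q=k$, and Lemma 2(b) for the reversed gate $C$ gives $b=2k$. If $b=2k$, the capacities force $p=k$, and Lemma 2(b) for $A$ gives $g=4k$. Finally, $g=4k$ saturates all four terminal wires.

(c) The joining line carries positive flow. So in each splitter all three terminals have nonzero flow and are connected. ∎

The second gadget plays the role of the choice network of [8], which also obtains a discrete choice from saturated lines. Unlike that network, it contains no generator or load.

**Definition 6 (selector).** Let $\kappa=F/3$, an integer. A *tunable wire* with parameter $a$ consists of a wire of length $a$, then two parallel wires of lengths 3 and 6, then one line, all of capacity $\kappa$. When it conducts, its effective length is $a+3$, $a+4$ or $a+7$.

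The *selector* has input $u$, outputs $v_1$ and $v_3$, and further buses $u'$ and $v_2$. It contains:

- the lines $uu'$, $v_1v_2$ and $v_2v_3$, each of capacity $2\kappa$;
- a tunable wire from $u$ to $v_1$ with parameter 5;
- a wire from $u'$ to $v_2$ of length 8 and capacity $\kappa$;
- a tunable wire from $u'$ to $v_3$ with parameter 3.

The selector has maximum degree 3 and a plane drawing with its terminals on the outer face. Its terminals have degree 2.

**Lemma 4.** If the flow $F$ enters a selector, then the output flows are $(F,0)$ or $(0,F)$. Both pairs occur, and the angle drop from the input to the output in use is $4F$.

*Proof.* The line $uu'$ is saturated, and each $v_i$ receives $\kappa$ from $u$ or $u'$. With $\theta_u=0$, we get $\theta_{v_2}=-10\kappa$ and $\theta_{v_1},\theta_{v_3}\in\{-8\kappa,-9\kappa,-12\kappa\}$. The flows from $v_2$ to $v_1$ and to $v_3$ therefore lie in $\{-2\kappa,-\kappa,2\kappa,0\}$, where 0 corresponds to an open line.

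These two flows sum to $\kappa$, so they are $2\kappa$ and $-\kappa$ in some order. Both orders are attainable. The output in use has angle $-12\kappa=-4F$. ∎

The next lemma combines the approximate statements, which are useful for large $U$, with the exact ones, which are useful for small $U$.

**Lemma 5.** For every $s\in[0,F)$ there is $s^+<F$ with $\max(1,s)\le s^+\le2s+36$ and the following properties.

(a) If one terminal flow of an equalizer exceeds $s^+$, then all exceed $s$.

(b) If the input flow of a selector exceeds $s^+$, then some output flow exceeds $s$.

*Proof.* The value $2s+36$ has both properties, by Lemma 3(a) and conservation.

The flow vectors of the states of a gadget form a finite union of polytopes. So the equalizer states with some terminal flow at most $s$ give a compact set. By Lemma 3(b), all terminal flows on this set are less than $F$, and hence at most some $s'<F$. By Lemma 4, we may choose $s'<F$ so that it also bounds the input of every selector state whose outputs are both at most $s$. Then $s'$ has both properties too. Take $s^+=\min(\max(1,s,s'),\,2s+36)$. ∎

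Define
$$\tau_0=0,\qquad \tau_{i+1}=\tau_i^+\ \ (0\le i\le 3),\qquad \xi=\min\Big(1,\frac{F-\tau_4}2\Big),\qquad \tau=(\tau_4+\xi)^+ .$$
Then $1\le\tau_4\le540$, $\tau<F$ and $\tau\le1118$.

## 5 Block Networks

This section shows how a large flow in one place can force a large flow arbitrarily far away. Equalizers alone are not enough, because each may lose a constant amount. We use them only to keep lines closed, and let the angles across long wires transmit the value of the flow.

Let $\omega$ be $4k$ times the total number of lines in two equalizers, one selector and six further lines. Call two buses *tied* if they are connected by a path of closed lines within such a collection of parts. In a feasible state, the angles of tied buses differ by at most $\omega$. Therefore:

> (∗) If two closed wires of length $r$ have tied upper ends and tied lower ends, then their flows differ by at most $2\omega/r$.

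Put $W=\lceil24F/\xi\rceil$ and $R=\lceil36\omega W/\xi\rceil$. These constants depend only on $U$.

**Definition 7 (block).** A *block of grade $q$* with *strand lengths* $r_1,r_2,r_3\ge Rq^2$ is an array of equalizers with 4 rows and $w=Wq$ columns. Each equalizer has a left and an upper input, and a right and a lower output.

- Each right output is joined to the next left input in its row by a line of capacity $F$.
- For $i\le3$, each lower output in row $i$ is joined to the upper input below it by a wire of length $r_i$ and capacity $F$. These wires are the *strands* of *layer $i$*.
- Every remaining input has a generator with bound $F$, and every remaining output has a load with bound $F$.

The *entry* of a row is its first left input, and its *exit* is its last right output. The block is *$I$-active* if every strand carries more than $I$ downwards.

In the *nominal state* of a block, all its equalizers are nominal and all joining wires carry $F$. The angles are consistent, because the two routes around each cell of the array have the same drop. The angle difference between the entries of rows $i$ and $i+1$ equals that between their exits, and is determined by $r_i$.

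**Lemma 6.** Let $Y$ be a block of grade $q$ whose shortest strand has length $r$, and let $I\ge\tau_4+\xi/(3q)$. If some strand of $Y$ carries more than $I-2\omega/r$ in a feasible state, then $Y$ is $(I-\xi/(3q))$-active.

*Proof.* Put $\sigma=2\omega/r$. The choice of $W$ and $R$ gives
$$3w\sigma+4F/w\le\xi/(3q).$$

Suppose that a strand carries more than $\tau_2$. By Lemma 5, the terminal flows of its two equalizers exceed $\tau_1$, and those of their horizontal neighbours are positive. By Lemma 3(c) and (∗), each neighbouring strand in the same layer carries the same flow up to $\sigma$. By induction, all strands in the layer of the given strand carry more than $I-w\sigma\ge\tau_4$.

Now suppose that all strands of a layer carry more than $J\ge\tau_4$, and consider an adjacent layer. Its strands carry more than $\tau_3$ by Lemma 5. By the previous paragraph, each of them is within $w\sigma$ of their average. Conservation in the row between the two layers shows that the two layer averages differ by at most $2F/w$. So every strand of the adjacent layer carries more than $J-w\sigma-2F/w$.

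At most two such steps reach every layer. ∎

**Definition 8 (couplings).** Blocks are connected in three ways. All new lines have capacity $F$, and coupled layers have equal strand lengths.

1. An *implication* from layer $i$ of $X$ to layer $j$ of $Y$ consists of two lines. They join the exits of rows $i,i+1$ of $X$ to the entries of rows $j,j+1$ of $Y$, in this order. The loads at the two exits are removed. The generators at the two entries remain.

2. A *fork* from $X$ to $Y$ and $Z$ couples layer 1 of $X$ with layer 1 of $Y$, and layer 2 of $X$ with layer 1 of $Z$.
   - The exit of row 2 of $X$ loses its load and is joined by a line to the input of a selector.
   - The outputs of the selector are joined by lines to the entries of row 2 of $Y$ and row 1 of $Z$.
   - Wires of length 6 join the exit of row 1 of $X$ to the entry of row 1 of $Y$, and the exit of row 3 of $X$ to the entry of row 2 of $Z$. These two exits keep their loads.
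   - The four entries lose their generators.

3. A *conflict* between layer $i$ of $X$ and layer $j$ of $Y$ has two new buses $v,v'$, each with a load of bound $F$. Lines join the exits of rows $i,i+1$ of $X$ to $v,v'$, and the exits of rows $j,j+1$ of $Y$ to $v',v$, in these orders. The loads at the four exits are removed.

No entry or exit is used by more than one coupling.

**Lemma 7.** Consider a feasible state in which $X$ is $I$-active, with $I\ge\tau_4$. Let $r$ be the strand length of the coupled layers.

(a) If there is an implication from $X$ to $Y$, then some strand of $Y$ carries more than $I-2\omega/r$.

(b) If there is a fork from $X$ to $Y$ and $Z$, then the same holds for $Y$ or for $Z$.

(c) If $X$ and $Y$ are in conflict, then $Y$ is not $\tau_4$-active.

*Proof.* All terminal flows of the equalizers of $X$ exceed $\tau_3$. In particular, each of these equalizers has connected terminals.

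(a) Both coupling lines carry more than $\tau_3$, and the generators at their ends can only add flow. So the two equalizers of $Y$ that they enter have all terminal flows above $\tau_2$. Apply (∗) to the last strand of the layer of $X$ and the first strand of the layer of $Y$.

(b) The selector receives more than $\tau_3$. So one of its outputs carries more than $\tau_2$ and is connected to its input. Suppose it is the output to $Y$; the other case is symmetric.

The first equalizer in row 2 of $Y$ has all terminal flows above $\tau_1$. Hence the first equalizer in row 1 has positive terminal flows. Its entry has no generator, so the wire from row 1 of $X$ is closed. Now (∗) applies as in (a).

(c) The lines from $X$ to $v$ and $v'$ are closed. So these buses are tied to the upper and the lower end of a strand of $X$, and
$$\theta_v-\theta_{v'}\ge r\tau_4-2\omega>0 .$$
If $Y$ were $\tau_4$-active, the same argument would give $\theta_{v'}-\theta_v>0$. ∎

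## 6 Approximation Complexity

This section determines the best approximation ratio for MSF up to a constant factor.

**Theorem 1.** There is an absolute constant $c>0$ such that for every fixed integer $U\ge12$ there is $\alpha>0$ for which the following is NP-hard. Given a $U$-bounded network with $n$ buses and zero minimum demands, and a number $M\ge\alpha n$, distinguish
$$\mathrm{MSF}\ge M\qquad\text{from}\qquad\mathrm{MSF}<\frac M{1+cU}.$$

*Proof.* We reduce from planar monotone 3-SAT, which is NP-complete by de Berg and Khosravi [2]. Each clause has at most three literals, all positive or all negative. The formula comes with a crossing-free rectilinear drawing. The variables $x_1,\dots,x_m$ lie on a horizontal line, the positive clauses lie above it, and the negative clauses lie below it. By repeating literals along parallel legs, we may assume that each clause has exactly three.

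The network has two parts. The *checker* cannot have an active first block unless the formula is satisfiable. The *amplifier* contains almost all the loads, and none of them can receive more than $\tau$ unless that block is active.

**The checker.** We first describe a plane graph of implications, forks and conflicts.

For each variable $x_i$, take nodes $e_i,e_i',y_i^0,y_i^1$. There is an implication from $e_i$ to $e_i'$ and a fork from $e_i'$ to $y_i^0$ and $y_i^1$. For $i<m$, both $y_i^0$ and $y_i^1$ imply $e_{i+1}$. Draw $y_i^0$ above the line and $y_i^1$ below it.

If $x_i$ has positive occurrences, then $y_i^0$ implies the root of a binary tree of implications, directed away from the root, with one leaf for each of them. Treat $y_i^1$ and the negative occurrences in the same way.

For each clause, let $o_1,o_2,o_3$ be its leaves from left to right. Add a fork from $o_2$ to new nodes $o'$ and $o''$. Add the conflicts $\{o_1,o'\}$ and $\{o'',o_3\}$. The path $o_1o'o_2o''o_3$ takes the place of the clause in the drawing.

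This graph is planar and has maximum degree 3. Its implications and forks form no directed cycle. Let $N$ be its number of nodes, and let $t$ be an integer chosen below.

Replace each node by a block of grade $N$ with all strand lengths equal to
$$r_*=R\big(N+(t+1)^2\big)^2 .$$
Implications and conflicts use layer 1 or layer 3. Two couplings on the same side of a block use different layers. The source of a fork has no other coupling at its exits, and its targets have no other coupling at their entries.

**The amplifier.** Take a complete binary tree of height $t$. Put $\rho_j=R(j+1)^4$ for $0\le j\le t$, and $\rho_{t+1}=r_*$. Replace each node at height $j$ by a block of grade $(j+1)^2$ with strand lengths $(\rho_j,\rho_{j+1},\rho_j)$.

Layer 2 of each block other than the root implies layer 1 or layer 3 of its parent. The two children use different layers. Layer 2 of the root implies layer 1 of $e_1$.

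**The network is $U$-bounded.** The bounds on degrees and parameters hold by construction. For planarity, start from a plane drawing of the graph of blocks. Replace each node by a disc containing its block, rotated but not mirrored. Replace each edge by a band containing the two connections of that edge. Draw the selector of a fork in the disc of its source.

A band from exits to entries joins upper row to upper row. A band from exits to exits joins upper row to lower row. This is what Definition 8 requires. Each node has at most three bands, and if it has three, then two lie on the same side and can be interchanged. So every cyclic order of bands can be realized.

**Size.** Let $\Lambda\ge2^t$ be the number of loads in the amplifier. The checker has at most $\Lambda'=N(WN+6)$ loads. Put
$$\tau'=\tau+\min\Big(1,\frac{F-\tau}2\Big),\qquad M=F\Lambda .$$
Choose the least $t$ with $2^t\ge N^4$ and $2^t(\tau'-\tau)\ge F\Lambda'$. With constants depending only on $U$, we have $2^t=O(N^4)$ and
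$$n=\sum_{j=0}^t2^{t-j}\,O\big((j+1)^6\big)+O\big((N+(t+1)^2)^4\big)=O(2^t).$$
The second term accounts for the checker and for layer 2 of the root. So the reduction is polynomial, and $M\ge\alpha n$ for some $\alpha=\alpha(U)>0$.

**Case 1: the formula is satisfiable $\implies\mathrm{MSF}\ge M$.**

Fix a satisfying assignment. Select all amplifier blocks and all $e_i$ and $e_i'$. For each variable, select $y_i^0$ if $x_i$ is false and $y_i^1$ if it is true, together with the tree attached to that node. A leaf is then selected exactly when its literal is false.

If a leaf $o_2$ is selected, then $o_1$ or $o_3$ is not. Select $o'$ if $o_1$ is unselected, and $o''$ otherwise. No conflict has both ends selected.

Put the selected blocks in their nominal states, and open all lines of the other blocks. Send $F$ through both connections of each of the following:

- every implication whose source is selected;
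- the selected branch of every fork whose source is selected;
- the selected side, if any, of every conflict.

Open the remaining connections. The two connections of an implication both have drop $F$. By Lemma 4, those of a fork branch both have drop $6F$. Coupled layers have equal strand lengths, and the implications and fork branches in use form a tree on the selected blocks. So the blocks can be given consistent angle offsets.

Every input of a selected block that is fed by neither the block nor a coupling has a generator, which supplies $F$. Every output that feeds neither the block nor a coupling has a load, which takes $F$. The loads of a conflict take the flow of its selected side. All other generators and loads are idle. This state is feasible, and every amplifier load receives $F$.

**Case 2: the formula is unsatisfiable $\implies\mathrm{MSF}\le\tau'\Lambda$.**

Suppose that in a feasible state some amplifier load receives more than $\tau$. It sits at an output of an equalizer. By Lemma 5, a strand at that equalizer carries more than $\tau_4+\xi$.

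Apply Lemmas 6 and 7 repeatedly. Follow the implications up to the root and on to $e_1$. From there, follow all implications, and at each fork follow a branch given by Lemma 7(b). Along any resulting path the total loss is at most
$$\sum_{j\ge0}\frac\xi{3(j+1)^2}+N\cdot\frac\xi{3N}<\xi .$$
So the lemmas apply at every step, and all blocks reached are $\tau_4$-active.

Let $S$ be the set of checker nodes reached. It contains every $e_i$, and at least one of $y_i^0,y_i^1$ for each $i$. Set $x_i$ to false exactly when $y_i^0\in S$. Then every leaf whose literal is false lies in $S$.

Some clause is violated. Its leaves $o_1,o_2,o_3$ lie in $S$, and so does $o'$ or $o''$. This contradicts Lemma 7(c).

Hence every amplifier load receives at most $\tau$, and $\mathrm{MSF}\le\tau\Lambda+F\Lambda'\le\tau'\Lambda$.

**The gap.** The ratio $F/\tau'$ exceeds 1 for every $U\ge12$. It is also at least $U/4476$, because $F\ge U/4$ and $\tau'\le1119$. So $\inf_{U\ge12}(F/\tau'-1)/U>0$, and any smaller positive number serves as $c$. ∎

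**Corollary 1.** Fix $U\ge12$, and consider $U$-bounded networks.

(a) For every fixed $1\le\gamma<1+cU$ there is $\varepsilon>0$ such that it is NP-hard to find a state with load at least $\mathrm{MSF}-\varepsilon n$ and $|f_e|\le\gamma c_e$ on all lines.

(b) Unless P = NP, OTS has no polynomial-time approximation scheme, even if all generators have cost 1 or 2 and closing all lines is feasible.

(c) There are arbitrarily large networks with $\mathrm{MSF}\ge\alpha n$ in which deleting one line divides MSF by more than $1+cU$.

*Proof.* (a) Choose $\varepsilon$ with $(1-\varepsilon/\alpha)/\gamma\ge1/(1+cU)$. By Lemma 1(a), the load of such a state distinguishes the two cases of Theorem 1.

(b) Apply Lemma 1(b). The two cases differ by $\Omega(n)$, while $\mathrm{OTS}\le2Un$.

(c) Take the network of a satisfiable formula, and delete one line of the implication into $e_1$. The exit at which this line started now has flow 0, so the root of the amplifier cannot be $\tau_4$-active. By the propagation argument of Case 2, no amplifier load receives more than $\tau$. ∎

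The linear dependence on $U$ in Theorem 1 cannot be improved.

**Theorem 2.** Consider networks of maximum degree 3 with zero minimum demands, in which all capacities and all nonzero bounds lie in $[1,U]$. For arbitrary susceptances, MSF can be approximated within $5U/2$ in polynomial time.

*Proof.* Compute a maximum family of vertex-disjoint paths from generators to loads, allowing paths that consist of one bus. Let $\nu$ be its size. Closing only these paths and sending one unit along each serves load $\nu$.

By Menger's theorem, some $\nu$ buses meet all paths from generators to loads. Every feasible flow decomposes into such paths. The total weight of the paths that visit a bus is at most half the sum of its three line capacities and its two bounds. Hence $\mathrm{MSF}\le5U\nu/2$. ∎

## 7 Planar Networks with Soft Limits

This section shows that both problems have an additive approximation scheme when only the total violation is bounded. Here $U\ge2$ is fixed. Networks have maximum degree at most $U$, susceptances in $[1/U,U]$, and all other data rational and at most $U$. This includes the $U$-bounded networks for $U\ge3$. Constants in $O(\cdot)$ depend only on $U$.

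Opening the lines of a separator leaves imbalances at their ends, and these must be absorbed by buses with enough injection. The next lemma does this. It does not need planarity.

**Lemma 8.** For every $\eta\in(0,\frac12]$ there is $\delta=\delta(U,\eta)>0$ with the following property. Given a feasible state with generations $G$ and loads $L$, and a set $S$ of at most $\delta n$ lines, there is a state with generations $G'\le G$ and loads $L'\le L$ such that:

- all lines of $S$ are open;
- $\sum_v(L_v-L_v')=O(\eta n)$;
- the overload is $O(\sqrt\eta\,n)$.

*Proof.* Put $\rho_0=0$, and define recursively
$$Q_i=U^{\rho_i+1},\quad \ell_i=\Big\lceil\frac{3U^2Q_i}{\eta^2}\Big\rceil,\quad \beta_i=\frac{\eta^2}{2(Q_i+\ell_i+\rho_i)},\quad \rho_{i+1}=\rho_i+\Big\lceil\frac{2U^2}{\beta_i}\Big\rceil .$$
Any ball of radius $\rho_i$ contains at most $Q_i$ buses. Let $J=\lceil1/\eta\rceil$ and $\delta=\min_{i<J}\beta_i/(4U)$.

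**Removing remote buses.** Let $f$ and $p$ be the flows and injections of the given state. Let $H$ be the graph of its closed lines outside $S$. Call $v$ an *anchor* if $|p_v|\ge\eta$. The *depth* of a bus is its distance in $H$ to the nearest anchor, possibly infinite.

For some $i<J$, at most $\eta n$ buses have depth in $(\rho_i,\rho_{i+1}]$. Write $\rho,Q,\ell,\beta$ for the parameters with this index. For some integer $\sigma$ in this interval, at most $\beta n/(2U^2)$ buses have depth exactly $\sigma$.

Let $X$ be the set of buses of depth at most $\sigma$, and let $H'=H[X]$. Open all other lines, and from now on restrict $f$ to $H'$. Its net outflow at $v\in X$ is $p_v+d_v$, where $d_v$ accounts for the lines just opened. We have $|d_v|\le U^2$ and
$$\|d\|_1\le2U\delta n+\beta n/2\le\beta n .$$

**Decomposing the flow.** The flow $f$ has no directed cycle. Treat $p_v$ and $d_v$ as two separate sources or sinks at $v$. Decompose $f$ into weighted source-to-sink paths that follow its direction, allowing paths of one bus. The paths that visit any one bus have total weight at most $3U^2$.

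Call a path *broken* if at least one of its ends is a $d$-end. Broken paths have total weight at most $\beta n$. Call an anchor $v$ *spent* if the broken paths with an end at $p_v$ have total weight more than $\eta/2$. At most $2\beta n/\eta$ anchors are spent.

For each bus of depth at most $\rho$, fix a nearest anchor and a shortest path to it, its *spur*. Spurs lie in $H'$. Call a bus *good* if it has depth at most $\rho$ and its anchor is not spent. The number of buses of $X$ that are not good is at most
$$\eta n+Q\cdot2\beta n/\eta\le2\eta n .$$

**Rerouting.** Modify each broken path, of weight $\mu$, as follows.

- If it visits fewer than $2\ell$ good buses, delete it, together with the supply and demand at its ends.
- Otherwise, if it starts at a $d$-end, consider each of its first $\ell$ good buses $u$. Remove $\mu/\ell$ from the part of the path before $u$. Supply this amount from the anchor of $u$ along the spur instead.
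- If a path that is not deleted finishes at a $d$-end, treat its last $\ell$ good buses symmetrically.

This gives a flow $f+g$ on $H'$ with no $d$-ends, which need not come from angles. Let $p''$ be its injections, with $p''_v=0$ outside $X$.

The spur of a good bus carries a total amount of at most $3U^2/\ell\le\eta^2/Q$. So spurs change each injection, and the flow on each line, by at most $\eta^2$.

Deletions move injections towards zero without changing their signs. Spurs end only at anchors that are not spent. At such an anchor, deletions leave a magnitude of at least $\eta/2\ge\eta^2$, and $\eta^2\le\eta|p_v|$. Hence every $p''_v$ lies between $0$ and $(1+\eta)p_v$. Since $|p_v|<\eta$ outside $X$, we also have
$$\|p''-p\|_1\le\eta n+3\beta n=O(\eta n).$$

We have $\|g\|_\infty\le U+1$. To bound $\|g\|_1$, orient each line along $f$ and count three contributions.

- Removals on lines that leave a bus that is not good total at most $2U^2\eta n$.
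- Each broken path is reduced on at most $2\ell$ lines that leave good buses. These removals total at most $2\ell\beta n$.
- Spurs contribute at most $2\rho\beta n$.

Thus $\|g\|_1=O(\eta n)$, and so $\|g\|_2^2=O(\eta n)$.

**Restoring the angles.** The flow $f+g$ shows that $p''$ is balanced on each component of $H'$. Let $f''$ be the DC flow on $H'$ with these injections. Then $f''-f$ comes from angles and has the same net outflows as $g$. By Thomson's principle [4], such a flow minimizes $\sum_e(\text{flow on }e)^2/b_e$ among all flows with its net outflows. Hence $\|f''-f\|_2\le U\|g\|_2$. By the Cauchy–Schwarz inequality,
$$\|f''-f\|_1=O(\sqrt\eta\,n).$$
Since $f$ respects all capacities, this bounds the overload of $f''$.

Finally, divide $f''$ and $p''$ by $1+\eta$. The overload does not increase. The resulting injections $p'_v$ lie between $0$ and $p_v$, and $\|p'-p\|_1=O(\eta n)$. Realize them by lowering the generation where $p_v>0$ and the load where $p_v<0$. ∎

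**Theorem 3.** Fix $U\ge2$ and $\varepsilon\in(0,1)$. Consider feasible planar networks with maximum degree at most $U$, susceptances in $[1/U,U]$, and all other data rational and at most $U$. In polynomial time one can compute a state whose overload and shortfall sum to at most $\varepsilon n$ and whose load is at least $\mathrm{MSF}-\varepsilon n$. The same holds with the load guarantee replaced by cost at most $\mathrm{OTS}+\varepsilon n$.

*Proof.* Let the *value* of a state be minus its load for MSF, and its cost for OTS. Let $\mathrm{OPT}$ be the least value of a feasible state. Any two values differ by at most $U^2n$. Put $\lambda=(U^2+1)/\varepsilon$ and
$$\Phi=\text{value}+\lambda\,(\text{overload}+\text{shortfall}).$$

Apply Lemma 8 to an optimal state. For any set $S$ of at most $\delta n$ lines, it gives a state with $S$ open and
$$\Phi\le\mathrm{OPT}+O(\lambda\sqrt\eta\,n).$$
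Choose $\eta=\eta(U,\varepsilon)$ so that the error term is at most $\varepsilon n$.

By Lipton and Tarjan [9], for any $r$ one can find in polynomial time $O(n/\sqrt r)$ vertices of a planar graph whose removal leaves components with at most $r$ vertices. Let $S$ be the set of lines at these vertices. Choose the constant $r$ so that $|S|\le\delta n$.

With $S$ open, $\Phi$ is a sum over components of constant size. Minimize it on each component by enumerating the switchings and solving one linear program for each. The resulting state has $\Phi\le\mathrm{OPT}+\varepsilon n$. Its value is therefore at most $\mathrm{OPT}+\varepsilon n$. Its overload and shortfall sum to at most $(U^2+\varepsilon)n/\lambda\le\varepsilon n$. ∎

With zero minimum demands there is no shortfall, so only line limits are relaxed. On the satisfiable instances of Theorem 1, the optimum is proportional to $n$. There Theorem 3 comes arbitrarily close to the optimum with an arbitrarily small average overload, while Corollary 1(a) shows that doing so with a small maximum overload is NP-hard.
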